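\documentclass[twoside]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{pf}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ox}{\otimes}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Entangled Passive Helpers:\\ Super-Activation for Product Helpers,\\ Non-Additivity for Unrestricted Ones}
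\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A passive helper assists communication through a bipartite unitary by
preparing its environment input, possibly entangled with the receiver.
Karumanchi, Mancini, Winter and Yang left open the additivity and
super-activation of the two resulting quantum capacities: $Q_{EH\ox}$,
where the helper's state is a product over the channel uses, and
$Q_{EH}$, where it is unrestricted.
We show that $Q_{EH\ox}$ can be super-activated by finite-dimensional
unitaries. Given $k$ and $\epsilon>0$, our first gate has zero capacity
with any helper. The second has zero capacity with any helper who
entangles at most $k$ uses at a time, and has $Q_{EH}\le\epsilon$.
Their joint capacity grows linearly with the number of input qubits,
with a small slope depending on $k$ and $\epsilon$. In particular
$Q_{EH}$ is not additive; whether it can be super-activated exactly
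remains open. We also separate the two capacities, by explicit gates
with $Q_{EH\ox}\le 2$ and $Q_{EH}\ge(\frac14-o(1))\log|A|$, where $|A|$
is the input dimension.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{A}{} noisy quantum channel arises when the sender's system
interacts unitarily with an environment that is afterwards lost.
Karumanchi, Mancini, Winter and Yang~\cite{KMWY} proposed to treat the
interaction as the resource, and to let a helper, Helen, choose the
initial state of the environment for the benefit of the sender Alice and
the receiver Bob. They found pairs of two-qubit gates that transmit no
quantum information when Helen prepares product states, but do so when
used together. In several of their examples one of the gates is SWAP,
whose only function is to entangle Helen with Bob.

This observation led them to a second model, in which Helen and Bob
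share entanglement from the start. It has two capacities, $Q_{EH\ox}$
and $Q_{EH}$, according to whether or not Helen's state must be a
product over the uses of the gate. A SWAP now contributes nothing, and
the additivity and super-activation of both capacities are left open
in~\cite[Sec.~VI]{KMWY}. Later work on passive assistance has treated
classical communication~\cite{KMWY2} and bosonic
interactions~\cite{LPGH,OMW,VLWJ}. To our knowledge it has not settled
these questions.

For ordinary channels, super-activation was discovered by Smith and
Yard~\cite{SY}. They combined a $50\%$ erasure channel with a channel
that has positive partial transpose (PPT) and yet carries secret
key~\cite{HHHO,HPHH}. Brand\~ao, Oppenheim and Strelchuk~\cite{BOS}
extended this to all erasure probabilities in $[\frac12,1)$, and
non-additivity proportional to the number of input qubits is also
known~\cite{SS}. Recently, Xiong \emph{et al.}~\cite{Xiong} obtained
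super-activation from two convolution unitaries with suitably fixed
environment states. None of this carries over directly to unitaries
with a helper, because each gate must then be useless for \emph{every}
state of its environment. If an erasure channel is dilated by means of
a coin, for example, Helen simply fixes the coin.

Our solution is to let the coin be the outcome of an entangled
measurement on registers of Alice and Helen, whose inputs are
independent. The main difficulty is that such a measurement teleports
part of Alice's register to Bob, who holds a purification of Helen's.
We use an unextendible product basis~\cite{UPB} to design a measurement
for which the resulting channel is nevertheless exactly
anti-degradable, whatever Helen prepares on a prescribed number of uses.
For the partner gate, we complete a PPT private state of the
type in~\cite{HPHH} to a projective measurement all of whose projectors
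are PPT. The two gates super-activate $Q_{EH\ox}$. For $Q_{EH}$ they
fall just short of this: one capacity is zero, the other is as small as
we please, and the joint capacity is as large as we please.

Section~\ref{sec:model} recalls the capacities and introduces the gates
that we use. Section~\ref{sec:useless} constructs the two useless gates,
and Section~\ref{sec:SA} combines them (Theorem~\ref{thm:main}).
Section~\ref{sec:across} shows that entanglement between the uses of a
gate can be worth almost a quarter of its input qubits, even to a helper
who is already entangled with Bob (Theorem~\ref{thm:gap}). Open problems
are collected in Section~\ref{sec:conclusion}. The two lemmas behind
exact anti-degradability are proved in Appendices~\ref{app:coupling}
and~\ref{app:projector}.

\section{Assisted capacities and steered gates}
\label{sec:model}

All Hilbert spaces are finite-dimensional, logarithms are binary, and
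$H_2$ is the binary entropy. We write $\|\cdot\|$ for the operator norm,
$\Gamma$ for the transpose on the second factor of a bipartite system,
and $\Phi_m$ for the projector onto $m^{-1/2}\sum_{i}\ket{ii}$ in
$\CC^m\ox\CC^m$.

A \emph{gate} is a unitary $V:A\ox E\to B\ox F$. Alice supplies $A$,
Helen supplies $E$, and Bob receives $B$. If Helen prepares a state
$\kappa$ on $E^nH$, with $H$ held by Bob, then $n$ uses of $V$ become
the channel
\[
  \cN_\kappa(\rho)=\Tr_{F^n}V^{\ox n}(\rho\ox\kappa)V^{\dagger\ox n}
\]
from $A^n$ to $B^nH$. The capacity with an entangled helper
is~\cite[Sec.~V]{KMWY}
\begin{equation}
  \label{eq:capacity}
  Q_{EH}(V)=\sup_{n,\kappa,\psi}\frac1n\,
  I(R\rangle B^nH)_{(\id\ox\cN_\kappa)\psi},
\end{equation}
where $\psi$ is a pure state on $RA^n$, and $I(R\rangle B)=-S(R|B)$ is
the coherent information. Three further capacities are obtained by
restricting $\kappa$, and the same coding theorem and converse
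give~\eqref{eq:capacity} with the corresponding restriction. For
$Q_{EH\ox}$, the state is $\kappa_1\ox\cdots\ox\kappa_n$, each factor
living on one environment input and its own part of $H$. For $Q_H$, the
system $H$ is trivial. For $Q_{H\ox}$, both restrictions apply. Thus
\[
  Q_{H\ox}\le Q_H\le Q_{EH},\qquad Q_{H\ox}\le Q_{EH\ox}\le Q_{EH}.
\]
As in~\cite{KMWY}, a product $U\ox V$ counts as a single gate, so a
product helper may entangle its two environment inputs.

We need two standard facts. First, a channel is anti-degradable if and
only if it equals both marginals of some channel with two
receivers~\cite{ML}. This property is preserved by tensor products and
by post-processing, and it implies $S(R|B)\ge0$ for every input.
Second, a channel with a PPT Choi matrix has zero quantum
capacity~\cite{HHH}, and hence no input with positive coherent
information.

Like the retro-correctable channels of~\cite{BDSS}, our gates have a
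control part and a data part. The data registers $A_2,E_2,B_2,F_2$ have
a common dimension $D$, and undergo one of four unitaries
$A_2E_2\to B_2F_2$:
\begin{align*}
  \textit{pass}:\quad &\ket{i}\ket{j}\mapsto\ket{i}\ket{j},\\
  \textit{drop}:\quad &\ket{i}\ket{j}\mapsto\ket{j}\ket{i},\\
  \textit{read}:\quad &\ket{i}\ket{j}\mapsto\ket{i+j \bmod D}\ket{i},
\end{align*}
and \emph{Fourier read}, which is \emph{read} preceded by the Fourier
transform on $A_2$. With each we associate a \emph{data channel} on
$A_2$: respectively the identity, the trace, the measurement in the
computational basis, and the measurement in the Fourier basis. In every
case $B_2$ can be produced from $E_2$ and the output of the data channel.
If $E_2$ is in the state $\ket0$, Bob gets exactly that output.

\medskip
\begin{definition}
\label{def:steered}
Let $(\Pi_x)_{x\in\mathbb{Z}_r}$ be a projective measurement on control
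registers $A_1\ox E_1$, and let each $u_x$ be one of the four unitaries
above, with data channel $\cD_x$. The associated \emph{steered gate} is
\[
  V=\sum_x \Pi_x^{A_1E_1}\ox u_x^{A_2E_2\to B_2F_2}
        \ox(\mathsf{X}^x)^{E_3\to B_3},
\]
where $\mathsf{X}$ is the cyclic shift on a pointer $\CC^r$. Here
$A=A_1A_2$, $E=E_1E_2E_3$, $B=B_2B_3$ and $F=A_1E_1F_2$.
\end{definition}
\medskip

For $n$ uses and a string $x\in\mathbb{Z}_r^n$, let $\Pi_x$ and $\cD_x$
denote the corresponding tensor products. Given $\kappa$, put
$\hat H=E_2^nE_3^nH$ and define
\begin{equation}
  \label{eq:M}
  \cM_\kappa(\rho)=\sum_x\proj{x}^X\ox
  (\cD_x\ox\id_{\hat H})\Tr_{A_1^nE_1^n}\bigl[\Pi_x(\rho\ox\kappa)\bigr].
\end{equation}
This channel outputs the outcome $X$, the output $O$ of the data
channels, and $\hat H$.

\medskip
\begin{lemma}
\label{lem:remove}
For a steered gate, $\cN_\kappa$ is a post-processing of $\cM_\kappa$.
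Moreover, for every input state on $RA^n$,
\[
  S(R|B^nH)\ge S(R|XO)-S(X).
\]
\end{lemma}
\begin{pf}
The controls are traced out, so terms with different outcomes on the
two sides of the state vanish. Given $x$, the registers $B_2^nB_3^nH$ can
be produced from $O\hat H$. This proves the first claim, and gives
\[
  S(R|B^nH)\ge S(R|XO)-I(R:\hat H|XO).
\]
Comparing with the state before the data channels act,
\begin{align*}
  I(R:\hat H|XO)&\le I(RO:\hat H|X)\le I(RA_2^n:\hat H|X)\\
  &\le I(RA_2^n:\hat H)+I(X:\hat H|RA_2^n).
\end{align*}
The first term in the last line is zero because Alice and Helen act
independently. The second is at most $S(X)$ because $X$ is classical.
\end{pf}

\section{Unitaries of zero capacity}
\label{sec:useless}

\subsection{An erasure gate}

For a projector $P$ on $A_1\ox E_1$, let $V_P$ be the steered gate that
passes the data on the outcome $\Pi_1=P$ and drops it on the outcome
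$\Pi_0=\1-P$. If the controls are in a product state
$\ket{\alpha}\ket{\beta}$ and $E_2E_3$ is in the state $\ket0\ket0$,
then $V_P$ is an erasure channel on $A_2$, with transmission probability
$\bra{\alpha\beta}P\ket{\alpha\beta}$.

To prove anti-degradability we have to serve two receivers, each
entangled with his own copy of Helen's control, from a single copy of
Alice's. So let $E_1'$ be a second copy of $E_1$, and let $\FF$ exchange
the two. For an operator $Y$ on $A_1E_1E_1'$ we write
\[
  Y'=\FF Y\FF,\qquad
  \EE_\eta(Y)=\Tr_{E_1'}\bigl[Y(\1\ox\eta^{E_1'})\bigr],
\]
where $\eta$ is a state. Operators on fewer registers are extended by the
identity; in particular $\Pi_x'$ is the measurement on $A_1E_1'$.

\medskip
\begin{definition}
\label{def:defect}
Let $\Pi=(\Pi_x)$ be a projective measurement on $A_1E_1$ with a
distinguished outcome $0$. Let $K_x$ project onto
$\ran\Pi_x\cap\ran\Pi_0'$, and let $K=\sum_xK_x$. The \emph{defect}
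of $\Pi$ is
\[
  \delta(\Pi)=\max_\eta\|\EE_\eta(\1-K)\|.
\]
For a projector $P$, $\delta(P)$ is the defect of
$(\Pi_0,\Pi_1)=(\1-P,P)$.
\end{definition}
\medskip

On the range of $K$ the two measurements are compatible, and the second
one yields $0$. The following lemma turns approximate compatibility into
an exact identity. It is proved in Appendix~\ref{app:coupling}.

\medskip
\begin{lemma}
\label{lem:coupling}
If $\delta(\Pi)\le\frac1{49}$, then for every state $\eta$ there are
operators $g_{xy}\ge0$ on $A_1E_1E_1'$, vanishing unless $x=0$ or $y=0$,
such that
\begin{equation}
  \label{eq:coupling}
  g_{yx}=g_{xy}',\qquad \sum_y\EE_\eta(g_{xy})=\Pi_x .
\end{equation}
\end{lemma}
\medskip

It is less obvious that a non-trivial measurement can have a small
defect. This is shown in Appendix~\ref{app:projector}.

\medskip
\begin{lemma}
\label{lem:projector}
For all $\delta,\mu>0$ there is a non-zero projector $P$ on some
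$A_1\ox E_1$ with $\delta(P)\le\delta$ and $\|P^\Gamma\|\le\mu$.
\end{lemma}

\medskip
\begin{remark}
It does not suffice that the outcome $P$ be unlikely on product states.
If $\eta$ has full rank, then~\eqref{eq:coupling} forces $g_{xy}$ to be
supported on $\ran\Pi_x\cap\ran\Pi_y'$. For $P=\Phi_m$ with $m\ge2$ we
have $PP'P=P/m^2$, so these intersections are zero for $x=1$.
Hence~\eqref{eq:coupling} has no solution, however large $m$ is.
\end{remark}

\medskip
\begin{proposition}
\label{prop:antideg}
If $\delta(P)\le\frac{1}{49k}$, then for every data dimension $D$,
every $n\le k$ and every state $\kappa$ on $E^nH$, the channel
$\cN_\kappa$ induced by $V_P^{\ox n}$ is anti-degradable. Hence
$Q_{EH\ox}(V_P^{\ox n})=0$ for $n\le k$.
\end{proposition}
\begin{pf}
Consider the product measurement on $n$ uses, with the all-zero string
as distinguished outcome. Its projector $K^{(n)}$ from
Definition~\ref{def:defect} satisfies $K^{(n)}\ge K^{\ox n}$, so
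\[
  \1-K^{(n)}\le\sum_{i=1}^n(\1-K)_i .
\]
For any state $\eta$ on $E_1^n$, the image of the $i$-th term under
$\EE_\eta$ depends only on the $i$-th marginal of $\eta$. The defect is
therefore at most $n\delta(P)\le\frac1{49}$.

Apply Lemma~\ref{lem:coupling} with $\eta$ the marginal of $\kappa$ on
$E_1^n$, and let $\kappa'$ be a second copy of $\kappa$. For each pair
of strings $(x,y)$ take the completely positive map
\[
  \rho\mapsto\Tr_{A_1^nE_1^nE_1'^n}
  \bigl[g_{xy}(\rho\ox\kappa\ox\kappa')\bigr].
\]
Give $x$, $\hat H$ and the data registers with $x_i=1$ to a first
receiver. Give $y$, $\hat H'$ and the data registers with $y_i=1$ to a
second receiver, and discard the remaining data. No register is claimed
twice, since $g_{xy}=0$ unless one of the strings is zero.

By~\eqref{eq:coupling}, both marginals of the sum of these maps equal
$\cM_\kappa$; in particular the sum preserves the trace. So $\cM_\kappa$
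is anti-degradable, and by Lemma~\ref{lem:remove} so is $\cN_\kappa$.
The capacity statement follows by taking tensor products.
\end{pf}

The same argument gives zero capacity whenever Helen's state is a
product over blocks of at most $k$ uses, equal in size or not. For an
unrestricted Helen we have a bound that is independent of $D$. Its proof
adds independent false alarms to the transmission pattern, an idea from
the theory of stochastic domination~\cite{LSS}. It then controls
entangled inputs through $\|P^\Gamma\|$, in the spirit of~\cite{Mon}.

\medskip
\begin{proposition}
\label{prop:small}
If $\|P^\Gamma\|\le\mu\le\frac13$, then $Q_{EH}(V_P)\le2H_2(\mu)$ for
every data dimension $D$.
\end{proposition}
\begin{pf}
Fix $n$, $\kappa$ and Alice's input, and let $\eta$ be the marginal of
$\kappa$ on $E_1^n$. The controls of use $i$ are in a product state
$\rho_i\ox\eta_i$, so
\[
  \Pr\{X_i=1\}=\Tr P^\Gamma(\rho_i\ox\eta_i^T)\le\mu .
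\]
Hence $S(X)\le nH_2(\mu)$.

Form a string $Y$ from $X$ by changing each $0$ into $1$ independently
with probability $\frac14$. Let $O_Y$ consist of the data registers with
$Y_i=1$, which include those in $O$. Then
\begin{equation}
  \label{eq:sprinkle}
  S(R|XO)\ge S(R|XYO_Y)\ge S(R|YO_Y)-S(X).
\end{equation}
The string $Y$ is the outcome of the product measurement with effects
$\Xi_1=\frac14(\1+3P)$ and $\Xi_0=\1-\Xi_1$. The channel
$A^n\to YO_Y$ depends on Helen's state only through the operators
\begin{equation}
  \label{eq:transpose}
  \Tr_{E_1^n}\bigl[\Xi_y(\1\ox\eta)\bigr]
  =\Tr_{E_1^n}\bigl[\Xi_y^\Gamma(\1\ox\eta^T)\bigr].
\end{equation}
Since $\mu\le\frac13$, we have $0\le\Xi_1^\Gamma\le\frac12\1$.

Now suppose that each of Alice's $n$ inputs, control included, goes
through an independent $50\%$ erasure channel, whose receiver prepares
$\eta^T$ himself. At an erased position he sets $Y_i=0$. At any other
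position he obtains $Y_i$ by measuring
$(\1-2\Xi_1^\Gamma,2\Xi_1^\Gamma)$ on the controls, and keeps the data
if $Y_i=1$. Averaged over the erasures, the effects are $\Xi_0^\Gamma$
and $\Xi_1^\Gamma$. By~\eqref{eq:transpose} he has reproduced the channel
$A^n\to YO_Y$, which is therefore anti-degradable. So $S(R|YO_Y)\ge0$.

With~\eqref{eq:sprinkle} and Lemma~\ref{lem:remove}, this yields
$S(R|B^nH)\ge-2S(X)\ge-2nH_2(\mu)$.
\end{pf}

\subsection{A private PPT gate}

Unitaries that induce PPT channels for all environment states were
considered in~\cite{DNP}. We need one that also carries secret key.

Let $d\ge2$ be a power of two, and let $(h_{ij})$ be a $d\times d$
Hadamard matrix with entries $\pm1$. Choose $s,c>0$ with $s^2+c^2=1$ and
$2sc=1/\sqrt d$. Take $A=E_1=\CC^2\ox\CC^d$, with product basis
$\ket{ai,ej}$ of $A\ox E_1$, and define
\begin{align*}
  \ket{v^0_{ij}}&=s\ket{0i,0j}+c\,h_{ij}\ket{1j,1i},\\
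  \ket{v^1_{ij}}&=c\ket{0i,0j}-s\,h_{ij}\ket{1j,1i},\\
  \ket{w^x_{i}}&=\frac1{\sqrt2}\Bigl(\ket{0i,1i}
     +\frac{(-1)^x}{\sqrt d}\sum_jh_{ij}\ket{1j,0j}\Bigr),
\end{align*}
for $x=0,1$. The vectors $v$ form an orthonormal basis of the sector
$a=e$, and the vectors $w$ one of the sector $a\ne e$, $i=j$. Put
\[
  \Pi_x=\sum_{ij}\proj{v^x_{ij}}+\sum_i\proj{w^x_i},\qquad x=0,1,
\]
and let $\Pi_2$ project onto the remaining sector $a\ne e$, $i\ne j$.
The off-diagonal blocks of $\Pi_0$ are those of the states of Horodecki,
Pankowski, Horodecki and Horodecki~\cite{HPHH}; the unequal weights $s$
and $c$ are what make it a projector. Our gate is
\begin{equation}
  \label{eq:U}
  U=\sum_{x=0}^2\Pi_x^{AE_1}\ox\1^{E_2\to B_2}
       \ox(\mathsf{X}^x)^{E_3\to B_3},
\end{equation}
where $|E_2|=2d$, $|E_3|=3$, $B=B_2B_3$ and $F=AE_1$.

\medskip
\begin{proposition}
\label{prop:private}
The gate~\eqref{eq:U} has $Q_{EH}(U)=0$. There are pure states on
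$RZA$, with $|Z|=2d$, and on $E$, for which the output of $U$ satisfies
\[
  I(R\rangle BZ)\ge\frac1{4d},\qquad
  I(R\rangle B)\ge-H_2(d^{-3/2}).
\]
\end{proposition}
\begin{pf}
For $x=0,1$, the off-diagonal part of $\Pi_x$ in the product basis is
\[
  \frac{(-1)^x}{2\sqrt d}\sum_{ij}h_{ij}
  \bigl(\ket{0i,0j}\!\bra{1j,1i}+\ket{0i,1i}\!\bra{1j,0j}\bigr)
  +\text{h.c.}
\]
The map $\Gamma$ exchanges the two terms in the bracket, and $\Pi_2$ is
diagonal. So all three projectors are invariant under $\Gamma$. Being
real, they are invariant under the transpose on $A$ as well. It follows
that $\cN_\kappa(\rho^T)=\cN_\kappa(\rho)$ for all $n$ and $\kappa$.
These channels are thus PPT, and $Q_{EH}(U)=0$.

Now let $p_0=c/(c+s)$ and $p_1=s/(c+s)$, and use the inputs
\begin{gather*}
  \sum_{a,i}\sqrt{p_a/d}\;\ket{a}^R\ket{ai}^Z\ket{ai}^A,\\
  \sum_{e,j}\sqrt{p_e/d}\;\ket{ej}^{E_1}\ket{ej}^{E_2}\ket0^{E_3}.
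\end{gather*}
Once $Z$ is traced out, $R$ is a classical copy of $a$.

Bob can read $e$ from $B_2$ and $x$ from $B_3$. Let him guess $a=e$ if
$x\ne2$, and $a\ne e$ otherwise. He errs only if $a\ne e$ and $i=j$,
which has probability $2p_0p_1/d\le d^{-3/2}$. By Fano's inequality,
$S(R|B)\le H_2(d^{-3/2})$.

The state of $RF$ is
$\sum_a\proj a\ox\sum_x\Pi_x\sigma_a\Pi_x$, where
\[
  \sigma_a=\sum_{e,i,j}\frac{p_ap_e}{d^2}\proj{ai,ej}.
\]
Let $\Pi_v=\sum_{ij}\proj{v^0_{ij}}$. This is the product of $\Pi_0$
and the projector onto the sector $a=e$, and the latter commutes with all
$\sigma_a$ and $\Pi_x$. So the state of $RF$ is block diagonal with
respect to $\Pi_v$. Furthermore,
\[
  \Pi_v\sigma_0\Pi_v=\frac{p_0^2s^2}{d^2}\,\Pi_v
  =\frac{p_1^2c^2}{d^2}\,\Pi_v=\Pi_v\sigma_1\Pi_v .
\]
In this block, therefore, $a$ is uniform and independent of $F$. The
block has probability $2s^2c^2/(c+s)^2\ge\frac1{4d}$. The other block
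contributes a non-negative amount to $S(R|F)$, as $R$ is classical.
Since the state of $RZBF$ is pure,
$I(R\rangle BZ)=S(R|F)\ge\frac1{4d}$.
\end{pf}

\section{Super-Activation}
\label{sec:SA}

We combine the two gates by the protocol of~\cite{SY,BOS}, in which
Alice sends the purifying system $Z$ through the erasure channel.

\medskip
\begin{theorem}
\label{thm:main}
For every integer $k\ge1$ and every $\epsilon>0$ there are a constant
$\lambda>0$ and finite-dimensional unitaries $U_\ell$, $V_\ell$
($\ell=1,2,\ldots$) such that
\begin{align*}
  Q_{EH}(U_\ell)&=0,\\
  Q_{EH\ox}(V_\ell^{\ox n})&=0\quad\text{for all }n\le k,\\
  Q_{EH}(V_\ell)&\le\epsilon,\\
  Q_{H\ox}(U_\ell\ox V_\ell)&\ge\lambda\log a_\ell ,
\end{align*}
where $a_\ell\to\infty$ is the dimension of Alice's input to
$U_\ell\ox V_\ell$. In particular, $Q_{EH\ox}$ can be super-activated
and $Q_{EH}$ is not additive.
\end{theorem}
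\begin{pf}
Choose $0<\mu\le\frac13$ with $2H_2(\mu)\le\epsilon$. Take $P$ from
Lemma~\ref{lem:projector} with this $\mu$ and $\delta=\frac1{49k}$.
Since $P\ne0$, some product vector has
$\tau=\bra{\alpha\beta}P\ket{\alpha\beta}>0$. As
$H_2(d^{-3/2})=o(1/d)$, we can fix a power of two $d$ for which
\[
  \Delta=\frac{\tau}{4d}-H_2(d^{-3/2})>0 .
\]
Let $U_\ell=U^{\ox\ell}$, and let $V_\ell$ be $V_P$ with data dimension
$D=(2d)^\ell$. The first three claims follow from
Propositions~\ref{prop:private}, \ref{prop:antideg}
and~\ref{prop:small}.

Feed each copy of $U$ with the inputs of Proposition~\ref{prop:private}.
Use $Z^\ell$ as Alice's data input to $V_\ell$, with controls
$\ket\alpha\ket\beta$ and with $E_2E_3$ in the state $\ket0\ket0$. Bob
receives $Z^\ell$ with probability $\tau$, and the pointer tells him
whether he did. The coherent information is
\[
  \ell\bigl(\tau I(R\rangle BZ)+(1-\tau)I(R\rangle B)\bigr)\ge\ell\Delta .
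\]
Finally $a_\ell=(2d)^{2\ell}|A_1|$, so we may take
$\lambda=\Delta/\log(4d^2|A_1|)$.
\end{pf}

No capacity exceeds $\log a_\ell$, so the order of growth is the largest
possible, although our $\lambda$ is very small. Note that Helen's state
in this protocol is a product between $U_\ell$ and $V_\ell$, and that she
shares no prior entanglement with Bob.

\section{Entanglement across channel uses}
\label{sec:across}

A different mechanism gives non-additivity with explicit constants, at
the price that the individual capacities are only shown to be bounded.
Let $W_P$ be the steered gate that performs a Fourier read on the
outcome $P$, and a read on the outcome $\1-P$. Alice and Helen cannot in
general choose the outcome of a steered gate, but they can make the
outcomes of two gates agree. They do so with maximally entangled inputs,
as in the conjugate-channel construction of~\cite{HW}.

\medskip
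\begin{lemma}
\label{lem:pair}
For a real projector $P$ on $\CC^d\ox\CC^d$ and data dimension $D$,
\[
  Q_{H\ox}(V_P\ox W_P)\ge\frac{\Tr P}{d^2}\log D .
\]
\end{lemma}
\begin{pf}
Alice prepares $\Phi_d$ on her two controls, and Helen does the same on
hers. The control spaces of the two gates are then maximally entangled.
As $P$ is real, the two outcomes coincide, and they are both $P$ with
probability $d^{-2}\Tr P$. Helen sets her other registers to $\ket0$.
Alice prepares $D^{-1/2}\sum_i\ket{iii}$ on $R$ and her two data
registers.

On the outcome $P$, Bob receives the first data register and the result
of a Fourier measurement on the second. Given this result he is
maximally entangled with $R$, so the coherent information is $\log D$.
On the other outcome he learns only $i$, and the coherent information
is $0$. The pointers tell him which case has occurred.
\end{pf}

\subsection{Two different unitaries}

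\begin{theorem}
\label{thm:explicit}
For $P=\Phi_3$ and any $D$, the gates $V_P$ and $W_P$, each of input
dimension $3D$, satisfy
\[
  Q_{EH}(V_P)+Q_{EH}(W_P)<3,
\]
while $Q_{H\ox}(V_P\ox W_P)\ge\frac19\log D$.
\end{theorem}
\begin{pf}
Here $\|P^\Gamma\|=\frac13$, so $Q_{EH}(V_P)\le2H_2(\frac13)$ by
Proposition~\ref{prop:small}. For $W_P$ the systems $X$ and $O$ are
classical, so $S(R|XO)\ge0$. Also $S(X)\le nH_2(\frac13)$ as before, and
Lemma~\ref{lem:remove} gives $Q_{EH}(W_P)\le H_2(\frac13)$. The lower
bound is Lemma~\ref{lem:pair}.
\end{pf}

\subsection{Two copies of one unitary}

The inequality $Q_{H\ox}\le Q_H$ can be strict~\cite{KMWY}. The next
theorem shows the same for $Q_{EH\ox}\le Q_{EH}$. In fact, entanglement
between two uses of a gate can be worth far more than any amount of
entanglement between single uses and Bob.

\medskip
\begin{theorem}
\label{thm:gap}
For all $d,D\ge2$ there is a unitary $G$ with $|A|=dD$ such that
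\[
  Q_{EH\ox}(G)\le2,\qquad
  Q_H(G)\ge\frac14\Bigl(1-\frac1d\Bigr)\log D .
\]
For $d=\lceil\log D\rceil$ and $D\to\infty$, the lower bound is
$(\frac14-o(1))\log|A|$.
\end{theorem}
\begin{pf}
Let $P_+$ and $P_-$ be the symmetric and antisymmetric projectors on
$\CC^d\ox\CC^d$. Take $A_1=\CC^d$ and $E_1=\CC^d\ox\CC^2$, and let $G$ be
steered as follows:
\[
\begin{array}{ll}
  \Pi_0=P_+\ox\proj0 & \text{drop},\\
  \Pi_1=P_-\ox\proj0 & \text{pass},\\
  \Pi_2=P_+\ox\proj1 & \text{read},\\
  \Pi_3=P_-\ox\proj1 & \text{Fourier read}.
\end{array}
\]
With her extra qubit, Helen can turn two uses of $G$ into
$V_{P_-}\ox W_{P_-}$. Since $\Tr P_-=d(d-1)/2$, the lower bound follows
from Lemma~\ref{lem:pair}.

If $\kappa$ is a product, then the channel $A^n\to XO$ obtained
from~\eqref{eq:M} is a product too. Each factor measures $A_1$ with
effects $m_x=\Tr_{E_1}\Pi_x(\1\ox\eta)$, for some state $\eta$, and
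applies $\cD_x$ to the data. Because $P_+-P_-$ is the flip operator,
$m_0-m_1=\bra0\eta\ket0\ge0$, where the matrix element is taken on the
extra qubit. We can therefore define a measurement with pairs of
outcomes by
\begin{gather*}
  m_{10}=m_{01}=m_1,\qquad m_{00}=m_0-m_1,\\
  m_{22}=m_2,\qquad m_{33}=m_3 .
\end{gather*}
Both its marginals are $(m_x)$. For each of these pairs, two receivers
can be served at once: either at most one of them gets the data, or both
get the same classical outcome. So every factor is anti-degradable, and
$S(R|XO)\ge0$. Lemma~\ref{lem:remove} with $S(X)\le2n$ completes the
proof.
\end{pf}

\section{Conclusion}
\label{sec:conclusion}

\IEEEPARstart{E}{ntanglement} between helper and receiver does not make
the passive environment-assisted quantum capacities of unitaries
additive. Both $Q_{EH\ox}$ and $Q_{EH}$ violate additivity by a constant
fraction of the number of input qubits, and they can differ from each
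other by such a fraction. For a helper restricted to product states, or
to blocks of any size fixed in advance, two useless gates can together
be useful.

We leave the following questions open.
\begin{itemize}
\item Is $Q_{EH}(V_\ell)=0$ in Theorem~\ref{thm:main}? Our exact argument
  stops at $k$ uses because the bounds on the defect add up. Either
  answer would be of interest. If it is yes, then $U_\ell$ and $V_\ell$
  super-activate both $Q_{EH}$ and $Q_H$. If it is no, there is a
  largest $n$ with $Q_{EH\ox}(V_\ell^{\ox n})=0$, and two copies of
  $V_\ell^{\ox n}$ super-activate $Q_{EH\ox}$.
\item What is the best constant in place of $\frac14$ in
  Theorem~\ref{thm:gap}?
\item Our super-activating gates have $|F|>|A|$. Can $Q_{EH\ox}$ be
  super-activated by gates whose four systems have equal dimension?
\end{itemize}

\appendices

\section{Exact couplings from a small defect}
\label{app:coupling}

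Here we prove Lemma~\ref{lem:coupling}. We choose a linear ansatz for
the operators $g_{xy}$, and show that the resulting equation has a
solution close to the identity.

\medskip
\begin{pf}
Fix $\eta$, and write $\EE=\EE_\eta$ and $\delta=\frac1{49}$. Let
$\mathfrak B$ be the real vector space of Hermitian operators on $A_1E_1$
that commute with all $\Pi_x$, equipped with the operator norm. For
$Y\in\mathfrak B$ put
\[
  \hat Y=Y+Y'-\EE(Y').
\]
The operator $\EE(Y')$ acts on $A_1$ alone. Hence
\[
  \hat Y'=\hat Y,\quad \EE(\hat Y)=Y,\quad
  \|\hat Y\|\le3\|Y\|,\quad \hat\1=\1 .
\]
Define
\[
  g_{x0}(Y)=K_x\hat YK_x,\qquad g_{0x}(Y)=K_x'\hat YK_x',
\]
and $g_{xy}(Y)=0$ if both $x$ and $y$ are non-zero. The two formulas agree
at $x=0$ because $K_0'=K_0$, and clearly $g_{yx}=g_{xy}'$.

Each $g_{xy}$ is supported on $\ran\Pi_x$. Since $\EE$ commutes with
multiplication by operators on $A_1E_1$, so is $\EE(g_{xy})$. Thus
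\[
  \Lambda(Y)=\sum_{x,y}\EE\bigl(g_{xy}(Y)\bigr)
\]
is a linear map of $\mathfrak B$ into itself, and~\eqref{eq:coupling}
holds as soon as $\Lambda(Y)=\1$. It remains to find such a $Y$ with
$\hat Y\ge0$.

Let $\tilde Y=\sum_x\Pi_x\hat Y\Pi_x$. Then $\EE(\tilde Y)=Y$ and
$\|\tilde Y\|\le\|\hat Y\|$. As $K_x=K\Pi_x=\Pi_xK$, we have
$\sum_xg_{x0}=K\tilde YK$. Write $\EE(\cdot)=W^\dagger(\cdot\ox\1)W$,
where the isometry $W$ appends a purification of $\eta$. The bound on the
defect gives $\|(\1-K)W\|\le\sqrt\delta$. From
\[
  \tilde Y-K\tilde YK=(\1-K)\tilde YK+\tilde Y(\1-K)
\]
we obtain
\begin{equation}
  \label{eq:first}
  \Bigl\|\sum_x\EE(g_{x0})-Y\Bigr\|\le2\sqrt\delta\,\|\hat Y\|.
\end{equation}

Next let $K^\star=\sum_{x\ne0}K_x'$. This projector is orthogonal to
$\Pi_0'$, whereas $K\le\Pi_0'$. Hence $K^\star\le\1-K$. The operator
$\sum_{x\ne0}g_{0x}$ lies between $-\|\hat Y\|K^\star$ and
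$\|\hat Y\|K^\star$, so
\begin{equation}
  \label{eq:second}
  \Bigl\|\sum_{x\ne0}\EE(g_{0x})\Bigr\|\le\delta\,\|\hat Y\|.
\end{equation}
Together, \eqref{eq:first} and~\eqref{eq:second} give
\[
  \|\Lambda(Y)-Y\|\le3(2\sqrt\delta+\delta)\|Y\|=\tfrac{45}{49}\|Y\|.
\]
By the Neumann series, $\Lambda$ is invertible on $\mathfrak B$, and its
inverse has norm at most $\frac{49}4$.

Take $Y=\Lambda^{-1}(\1)$. Since $\Lambda(\1)=\EE(K+K^\star)$ lies
between $(1-\delta)\1$ and $\1$,
\[
  \|Y-\1\|=\bigl\|\Lambda^{-1}\bigl(\1-\Lambda(\1)\bigr)\bigr\|
  \le\tfrac14 .
\]
Therefore $\|\hat Y-\1\|\le\frac34$, and $\hat Y\ge0$ as required.
\end{pf}

\section{A projector of small defect}
\label{app:projector}

Here we prove Lemma~\ref{lem:projector}. For an operator $Y\ge0$ on
$A_1E_1E_1'$, define
\[
  h(Y)=\max_{\sigma,\eta}\Tr Y(\sigma^{A_1E_1}\ox\eta^{E_1'})
      =\max_\eta\|\EE_\eta(Y)\|,
\]
where $\sigma$ and $\eta$ are states. For a projector $P$ with
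complement $P^\perp$, Definition~\ref{def:defect} gives
\begin{equation}
  \label{eq:split}
  \delta(P)\le h(P-K_1)+h(P^\perp-K_0).
\end{equation}
Here $P-K_1$ is the support projector of $PP'P$, and $P^\perp-K_0$ is
that of $P^\perp P'P^\perp$. We first find a projector for which the
first term of~\eqref{eq:split} is less than one. Tensor powers then make
this term small, and a maximally entangled factor takes care of the
second.

\medskip
\begin{pf}
\emph{Step 1: a projector from an unextendible product basis.}
Let $\ket{\alpha_z}\ket{\beta_z}$, $z=1,\ldots,5$, be the normalized
versions of
\begin{gather*}
  \ket0(\ket0-\ket1),\qquad \ket2(\ket1-\ket2),\\
  (\ket0-\ket1)\ket2,\qquad (\ket1-\ket2)\ket0,\\
  (\ket0+\ket1+\ket2)(\ket0+\ket1+\ket2).
\end{gather*}
These vectors are orthonormal, and no non-zero product vector in
$\CC^3\ox\CC^3$ is orthogonal to all of them~\cite{UPB}. The projector
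\[
  \Omega=\1-\sum_z\proj{\alpha_z}\ox\proj{\beta_z}
\]
satisfies $\Omega^\Gamma=\Omega$. Its marginal on the first factor is
$M=3\cdot\1-\sum_z\proj{\alpha_z}$. This is invertible, since the matrix
$\sum_z\proj{\alpha_z}$ has absolute row sums at most $\frac73$.

Take $A_*=\CC^3\ox\CC^3$ and $E_*=\CC^3$. Define $J_j:\CC^3\to A_*$ by
$J_j\ket\zeta=\Omega\,(M^{-1/2}\ket\zeta\ox\ket j)$, and put
$J=\sum_jJ_j\ox\ket j$. Then $J^\dagger J=\1$, so $P_*=JJ^\dagger$ is a
projector of rank three on $A_*\ox E_*$. On $\CC^3\ox E_*'$ we have
\begin{align*}
  (J^\dagger\ox\1)\,\FF\,(J\ox\1)
  &=\sum_{ij}J_i^\dagger J_j\ox\ket j\!\bra i\\
  &=(M^{-1/2}\ox\1)\,\Omega^\Gamma\,(M^{-1/2}\ox\1).
\end{align*}
This operator annihilates $M^{1/2}\ket{\alpha_z}\ox\ket{\beta_z}$. Let
$\ket{\xi_z}\in\ran P_*$ be the unit vector proportional to
$JM^{1/2}\ket{\alpha_z}$. Since
$P_*'=\FF(JJ^\dagger\ox\1)\FF$, it follows that
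\[
  \ket{\xi_z}\ket{\beta_z}\in\ran P_*\cap\ker P_*' .
\]
So the support projector $T_*$ of $P_*P_*'P_*$ satisfies
\[
  T_*\le\Theta:=\frac15\sum_z
  \bigl(P_*\ox\1-\proj{\xi_z}\ox\proj{\beta_z}\bigr).
\]

The map $JM^{1/2}$ is a bijection onto $\ran P_*$. Hence no non-zero
product vector in $\ran P_*\ox E_*'$ is orthogonal to all
$\ket{\xi_z}\ket{\beta_z}$, and by compactness
\[
  \gamma:=h(\Theta)<1 .
\]
Moreover $\Theta$ is separable between $A_*E_*$ and $E_*'$, because its
$z$-th summand equals
\[
  (P_*-\proj{\xi_z})\ox\1+\proj{\xi_z}\ox(\1-\proj{\beta_z}).
\]

\emph{Step 2: tensor powers.}
The function $h$ is multiplicative on separable operators
(cf.~\cite{King}); we recall the argument. Write
$\Theta=\sum_ta_t\ox b_t$ with $a_t,b_t\ge0$. Let $Y\ge0$ act on further
systems, and let $\sigma$ and $\eta$ be states on the two enlarged sides
of the cut. Put $\sigma_t=\Tr_1[(a_t\ox\1)\sigma]\ge0$ and
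$\eta_t=\Tr_1[(b_t\ox\1)\eta]\ge0$, where $\Tr_1$ removes the factor on
which $\Theta$ acts. Then
\begin{align*}
  \Tr(\Theta\ox Y)(\sigma\ox\eta)&=\sum_t\Tr Y(\sigma_t\ox\eta_t)\\
  &\le h(Y)\sum_t\Tr\sigma_t\Tr\eta_t\le h(Y)\,\gamma .
\end{align*}
By induction, $h(T_*^{\ox L})\le h(\Theta^{\ox L})\le\gamma^L$.

\emph{Step 3: the final projector.}
For $L\ge1$ and $m\ge2$ let
\[
  P=P_*^{\ox L}\ox\Phi_m
\]
on $A_1=A_*^{\ox L}\ox\CC^m$ and $E_1=E_*^{\ox L}\ox\CC^m$. Since
$\Phi_m\Phi_m'\Phi_m=\Phi_m/m^2$, we have
\[
  PP'P=m^{-2}(P_*P_*'P_*)^{\ox L}\ox\Phi_m .
\]
Thus $P-K_1\le T_*^{\ox L}\ox\1$, and $h(P-K_1)\le\gamma^L$.

The same formula gives $\|P'PP'\|=\|PP'P\|\le m^{-2}$, and so
\[
  P'P^\perp P'=P'-P'PP'\ge\tfrac12P'.
\]
The operators $P'P^\perp P'$ and $P^\perp P'P^\perp$ have the same
non-zero eigenvalues. Therefore $P^\perp-K_0\le2P^\perp P'P^\perp$. As
$P\le\1\ox\Phi_m$, we have $\|\EE_\eta(P')\|\le1/m$ for all $\eta$.
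Together with $\EE_\eta(P^\perp P'P^\perp)=P^\perp\EE_\eta(P')P^\perp$,
this gives $h(P^\perp-K_0)\le2/m$.

By~\eqref{eq:split} and $\|\Phi_m^\Gamma\|=1/m$,
\[
  \delta(P)\le\gamma^L+\frac2m,\qquad
  \|P^\Gamma\|=\frac{\|P_*^\Gamma\|^L}{m}.
\]
Choosing first $L$ and then $m$ large enough proves the lemma.
\end{pf}

\begin{thebibliography}{99}

\bibitem{BDSS}
C. H. Bennett, I. Devetak, P. W. Shor, and J. A. Smolin,
``Inequalities and separations among assisted capacities of quantum channels'',
arXiv:quant-ph/0406086, 2004.

\bibitem{UPB}
C. H. Bennett, D. P. DiVincenzo, T. Mor, P. W. Shor, J. A. Smolin, and B. M. Terhal,
``Unextendible product bases and bound entanglement'',
\textit{Physical Review Letters}, vol. 82, pp. 5385--5388, 1999.

\bibitem{BOS}
F. G. S. L. Brand\~ao, J. Oppenheim, and S. Strelchuk,
``When does noise increase the quantum capacity?'',
arXiv:1107.4385, 2011.

\bibitem{DNP}
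J. Deschamps, I. Nechita, and C. Pellegrini,
``On some classes of bipartite unitary operators'',
arXiv:1509.06543, 2015.

\bibitem{HW}
P. Hayden and A. Winter,
``Counterexamples to the maximal $p$-norm multiplicativity conjecture for all $p>1$'',
\textit{Communications in Mathematical Physics}, vol. 284, pp. 263--280, 2008.

\bibitem{HHHO}
K. Horodecki, M. Horodecki, P. Horodecki, and J. Oppenheim,
``Secure key from bound entanglement'',
\textit{Physical Review Letters}, vol. 94, 160502, 2005.

\bibitem{HPHH}
K. Horodecki, {\L}. Pankowski, M. Horodecki, and P. Horodecki,
``Low dimensional bound entanglement with one-way distillable cryptographic key'',
arXiv:quant-ph/0506203, 2005.

\bibitem{HHH}
P. Horodecki, M. Horodecki, and R. Horodecki,
``Binding entanglement channels'',
\textit{Journal of Modern Optics}, vol. 47, pp. 347--354, 2000.

\bibitem{KMWY}
S. Karumanchi, S. Mancini, A. Winter, and D. Yang,
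``Quantum channel capacities with passive environment assistance'',
\textit{IEEE Transactions on Information Theory}, vol. 62(4), p. 1733, 2016;
arXiv:1407.8160. Section numbers refer to the 2014 preprint.

\bibitem{KMWY2}
S. Karumanchi, S. Mancini, A. Winter, and D. Yang,
``Classical capacities of quantum channels with environment assistance'',
\textit{Problems of Information Transmission}, vol. 52, p. 214, 2016.

\bibitem{OMW}
S. Khabbazi Oskouei, S. Mancini, and A. Winter,
``Capacities of Gaussian quantum channels with passive environment assistance'',
arXiv:2101.00602, 2021.

\bibitem{King}
C. King,
``Maximal $p$-norms of entanglement breaking channels'',
\textit{Quantum Information and Computation}, vol. 3, pp. 186--190, 2003.

\bibitem{LPGH}
L. Lami, M. B. Plenio, V. Giovannetti, and A. S. Holevo,
``Bosonic quantum communication across arbitrarily high loss channels'',
\textit{Physical Review Letters}, vol. 125, 110504, 2020.

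\bibitem{LSS}
T. M. Liggett, R. H. Schonmann, and A. M. Stacey,
``Domination by product measures'',
\textit{Annals of Probability}, vol. 25, pp. 71--95, 1997.

\bibitem{Mon}
A. Montanaro,
``Weak multiplicativity for random quantum channels'',
\textit{Communications in Mathematical Physics}, vol. 319, pp. 535--555, 2013.

\bibitem{ML}
G. O. Myhr and N. L\"utkenhaus,
``Spectrum conditions for symmetric extendible states'',
\textit{Physical Review A}, vol. 79, 062307, 2009.

\bibitem{SS}
G. Smith and J. A. Smolin,
``Extensive nonadditivity of privacy'',
\textit{Physical Review Letters}, vol. 103, 120503, 2009.

\bibitem{SY}
G. Smith and J. Yard,
``Quantum communication with zero-capacity channels'',
\textit{Science}, vol. 321, pp. 1812--1815, 2008.

\bibitem{VLWJ}
E. Voss, B. Li, Z. Wang, and L. Jiang,
``Passive environment-assisted quantum communication'',
arXiv:2602.21549, 2026.

\bibitem{Xiong}
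C. Xiong, S. Kim, S. Luo, L. Zhang, S.-M. Fei, and J. Wu,
``Magic can superactivate quantum capacity'',
arXiv:2611.09594, 2026.

\end{thebibliography}
\end{document}
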